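\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hmu}{\hat{\mu}}

\title{The limits of detecting changes in slope with a convex penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

Trend-filtering, which puts an $L_1$ rather than an $L_0$ penalty on changes in slope, tends to report too many changepoints. We show that no convex penalty can repair this without a large loss of accuracy. Consider $n$ observations with $m$ large, evenly spread changes in slope. An $L_0$ penalty recovers the changepoints exactly, with squared-error risk of order $m$. For every convex penalty, a least squares fit that reports no false changepoints has worst-case risk at least of order $n$, which is the risk of the raw data. If it may report $L$ changepoints for each true one, the best possible risk is
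\[
m\log(n/m)\,(n/m)^{\Theta(1/L)}
\]
up to a constant factor, for all $L$ above an absolute constant. We determine the corresponding trade-off for weaker changes, and show that for a single large change it cannot be avoided by tuning the penalty from the data. The upper bound comes from an explicit family of convex penalties. One member satisfies the oracle inequality associated with the $L_0$ penalty, with leading constant one and no condition on segment lengths. A convex penalty can therefore match the $L_0$ penalty at worst-case estimation of the mean, but cannot do so whilst also finding the changes.

\section{Introduction}

Many time-series are well described by a continuous piecewise-linear mean, and the times at which the slope changes are often the main object of interest. In measurements of a bacterial flagellar motor, for example, they mark where rotation starts and stops \citep{Sowa,MFL}. A standard way to estimate these times is to minimise the residual sum of squares plus a penalty. Penalising the number of changes gives a non-convex problem, which \citet{MFL} solve with their dynamic programming algorithm, CPOP. Penalising the total absolute change in slope gives a convex problem, known as trend-filtering \citep{Kim,Tib}. This paper asks what is lost by insisting on convexity.

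The question is prompted by a simulation in \citet{MFL}. For a signal with 7 clear changes, CPOP almost always found the right number. Trend-filtering found 16 on average from 1408 observations, and 29 from four times as many. Those authors trace this to a feature of the $L_1$ penalty: a change in slope can be split into several smaller ones at no extra cost. One might hope to remove this feature by using weights, groups, several scales, or a convex penalty learnt from examples. There is also an encouraging precedent. When the mean vector itself has only $m$ non-zero entries, soft-thresholding is convex, makes no false discoveries with high probability, and has risk of order $m\log n$ \citep{DJ}.

We show that nothing similar is possible for changes in slope. The reason is that a rounded corner is an average of sharp corners at nearby positions. A convex penalty that treats those positions roughly equally cannot charge much more for the rounded corner than for the sharp one. The fit therefore rounds the corner whenever the noise suggests it should. This happens separately at each of about $\log n$ scales. The fit can follow the noise at these scales, which takes many changepoints, or override it with a bias, which costs accuracy. We quantify this trade-off for all convex penalties, and construct penalties that attain it.

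Earlier negative results for changepoints concern particular penalties. \citet{RW} and \citet{QJ} show that the fused lasso need not recover changes in mean. \citet{DP} show that the lasso on a fine grid tends to double each spike in deconvolution. \citet{FG} prove that total variation denoising can lose a power of $n$ when segments are short. \citet{GLCS} bound the risk of trend-filtering under a minimum length condition, and show that total variation denoising loses a logarithmic factor for a single jump. Lower bounds for whole classes of penalties are known in high-dimensional regression, either for coordinate-separable penalties \citep{ZWJ} or for random designs \citep{CM,TYR}. We know of no earlier bound for a changepoint problem that applies to every convex penalty. On the positive side, the $L_0$ penalty estimates the number of changes in slope consistently \citep{FML,ZEF}. It also attains the minimax risk over all signals with $m\ge3$ changes, which is of order $m\log(en/m)$ \citep{SHH}. Without a length condition, the best bound we know of for a convex penalty is of order $m\log^2n$, from wavelet soft-thresholding \citep{DJ}.

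Section \ref{sec:model} sets out the model and records what the $L_0$ penalty achieves. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:upper} constructs the penalties that attain the trade-off. Section \ref{sec:disc} discusses the scope of the results. All proofs are in the appendices.

\section{Model Definition}\label{sec:model}

We observe $y=\mu+\sigma Z$ in $\Rn$, where $Z$ has independent standard Gaussian entries. For $x\in\Rn$ the change in slope at time $t\in\{2,\ldots,n-1\}$ is $(Dx)_t=x_{t-1}-2x_t+x_{t+1}$. We call $t$ a changepoint of $x$ if $(Dx)_t\ne0$, and write $m(x)$ for the number of changepoints. The segment lengths are the gaps between successive changepoints, with $0$ and $n$ as end-points.

A \emph{convex penalty} is any proper, lower semi-continuous, convex function $f:\Rn\to(-\infty,\infty]$. The corresponding fit is
\begin{equation}\label{eq:fit}
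\hmu=\operatorname*{arg\,min}_{x\in\Rn}\left\{\tfrac12\|y-x\|^2+f(x)\right\}.
\end{equation}
Allowing infinite values means that convex constraints are included. We assume no symmetry, separability or homogeneity. We summarise the fit by its risk and its expected number of changepoints,
\[
R(\mu)=\sigma^{-2}\,\E_\mu\|\hmu-\mu\|^2,\qquad M(\mu)=\E_\mu\, m(\hmu).
\]

Our main lower bounds need only well-behaved signals. Let $n=4k\delta$ for integers $k\ge1$ and $\delta\ge2$, let $m=2k-1$, and let $\Delta>0$. Define $\mathcal S$ to be the set of means with $m$ changepoints, all segment lengths in $[\delta,3\delta]$, and all changes in slope of absolute size in $[\Delta,3\Delta]$. The penalty may depend on $n$, $\sigma$, $\delta$ and $\Delta$. The strength of these signals enters through
\[
\rho=\min\left\{\delta,\ (\Delta^2\delta^3/\sigma^2)^{1/3}\right\}.
\]
Up to a constant, $\delta/\rho$ is the width of the narrowest rounding of a corner that is visible through the noise. So $\log\rho$ counts the scales between this width and the segment length. If $\Delta\ge\sigma$ then $\rho=\delta$, which is of order $n/m$. Under in-fill asymptotics, where $m$ is fixed and $\Delta/\sigma$ is of order $1/n$, $\rho$ is of order $n^{1/3}$. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

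As a benchmark we use the criterion that CPOP minimises. The following result is of a standard type, and we have not optimised its constants.

\begin{proposition}\label{prop:L0}
Suppose $\mu$ has $m$ changes in slope, each of absolute size at least $128\sigma\sqrt{\log n}$, and let $\beta=64\log n$. The minimiser of $\sigma^{-2}\|y-x\|^2+\beta\,m(x)$ has exactly the changepoints of $\mu$ with probability at least $1-3n^{-7}$, and its risk is at most $m+C$.
\end{proposition}
\noindent{\bf Proof:} See Appendix \ref{app:L0}.

\section{Lower Bounds for Convex Penalties}\label{sec:lower}

\subsection{The Number of Changepoints}

Our main result says that a convex fit cannot be both parsimonious and accurate.

\begin{theorem}\label{thm:number}
There are absolute constants $c,\rho_0>0$ with the following property. If $\rho\ge\rho_0$ then for every convex penalty there is a $\mu\in\mathcal S$ such that
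\[
R(\mu)\ \ge\ c\,m\,(\log\rho)\,\rho^{c/L}
\]
for every $L\ge1$ that satisfies either $M(\mu)\le Lm$ or $\Pb_\mu\{m(\hmu)>Lm\}\le10^{-3}$.
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{app:number}.

There are three immediate consequences. First, every convex penalty has risk at least $cm\log\rho$ somewhere in $\mathcal S$, however many changepoints it uses. For large changes this exceeds the risk in Proposition \ref{prop:L0} by a factor of order $\log(n/m)$. Second, a penalty whose risk is of this smallest possible order must report at least of the order of $\log\rho$ changepoints for each true one. Even if we allow any fixed power of $\log\rho$ in the risk, it must report at least of the order of $\log\rho/\log\log\rho$. Third, under in-fill asymptotics, convex penalties that estimate the number of changes consistently, uniformly over $\mathcal S$, have worst-case risk growing as a power of $n$. All of this holds already for $m=1$.

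\subsection{The Location of the Changepoints}

Extra changepoints would matter less if they lay next to the true ones. The next result shows that they do not.

\begin{theorem}\label{thm:location}
There is an absolute constant $c>0$ with the following property. Let $4\le r\le\rho/2$. For every convex penalty there is a $\mu\in\mathcal S$ for which at least one of the following holds:
\begin{itemize}
\item[(i)] $R(\mu)\ge c\,m\,r$;
\item[(ii)] the number of changepoints of $\hmu$ that are further than $\delta/r^2$ from every changepoint of $\mu$ has mean at least $cm$, and is non-zero with probability at least $c$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{app:location}.

\citet{MFL} measure accuracy by the Hausdorff distance between the true and estimated changepoints, divided by the length of the longest segment. Theorem \ref{thm:location} shows that a convex fit with risk $O(m\log\rho)$ on $\mathcal S$ cannot reliably bring this measure below order $1/\log^2\rho$. At the other extreme, take $\Delta\ge\sigma$, $\delta\ge8$ and $r=\delta/2$. Then a convex penalty that avoids false changepoints with high probability throughout $\mathcal S$ has worst-case risk at least $cn$. Up to a constant, this is no better than estimating $\mu$ by $y$.

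\subsection{Choosing the Penalty Constant from the Data}

In practice one uses the penalty $\lambda f$, with $\lambda$ chosen by BIC or cross-validation. The resulting estimator is not of the form (\ref{eq:fit}). To cover it, say that $x$ is \emph{on the path of $f$} if $x$ is the closest point to $y$ in the set $\{x':f(x')\le f(x)\}$. The path contains the fit with penalty $\lambda f$ for every $\lambda>0$, and every least squares fit under an upper bound on $f$.

\begin{theorem}\label{thm:path}
There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$ be any integer and let $\Delta\ge21n\sigma$. For every convex penalty $f$ there is a mean $\mu$ with a single change in slope, of absolute size $\Delta$, such that with probability at least $1-n^{-c}$ every $x$ on the path of $f$ satisfies
\[
\|x-\mu\|^2\ \ge\ c\,\sigma^2(\log n)\,n^{c/\{1+m(x)\}}.
\]
\end{theorem}
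\noindent{\bf Proof:} See Appendix \ref{app:path}.

This result needs a larger change than Theorem \ref{thm:number} and does not control where the change lies. In return it applies to every rule for choosing $\lambda$, including one that knows $\mu$.

\section{Convex Penalties that Attain the Trade-off}\label{sec:upper}

\subsection{Construction}

Fix integers $b\ge2$ and $1\le q\le n$. Split $\{1,\ldots,n\}$ into $q$ \emph{root} intervals whose lengths differ by at most one. Recursively split each interval $v$ of length $|v|\ge3$ into $\min(b,|v|)$ \emph{children}, again with lengths differing by at most one. The intervals that are split are called \emph{nodes}. A set of nodes is \emph{hereditary} if it contains the parent of each of its non-root members.

Let $W_0$ be the space of vectors that are affine on each root. For a node $v$, let $W_v$ be the space of vectors that vanish outside $v$, are affine on each child of $v$, and are orthogonal to all vectors that are affine on $v$. Then $\dim W_v\le2b$. Every vector is affine on an interval of length at most two, so $\Rn$ is the orthogonal sum of $W_0$ and the $W_v$. This is a discrete form of the multiwavelet decomposition of \citet{Alpert}. We write $x_0$ and $x_v$ for the components of $x$.

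For the $i$th child of $v$, let $V_{v,i}$ consist of the vectors in $W_v$ that are affine on the whole of the part of $v$ before that child, and on the whole of the part after it. If $x$ has just one changepoint in the interior of $v$, and it lies in child $i$, then $x_v\in V_{v,i}$. Let $\Pi_{v,i}$ be the orthogonal projection onto $V_{v,i}$, and put $\nu_v(g)=\max_i\|\Pi_{v,i}\,g\|$.

Let $\lambda=C_0b^{7/2}$, where $C_0$ is a sufficiently large absolute constant. Our penalty is
\begin{equation}\label{eq:pen}
f_{b,q}(x)=\sigma\max_{g\in K}\ip{g}{x},
\end{equation}
where $K$ is the compact convex set
\[
K=\Big\{g:\ g_0=0,\ \ \sum_{v\in T}\{\nu_v(g)-\lambda\}_+^2\le\lambda^2|T|\ \text{ for every hereditary }T\Big\}.
\]
The most violated of these constraints can be found by one pass up the tree, so membership of $K$ can be checked in polynomial time.

The penalty combines two known ideas. The sum over hereditary sets is a variant of the convex relaxations of combinatorial penalties of \citet{OB}, and is related to hierarchical penalties \citep{ZRY} and to tree-based thresholding \citep{Donoho}. It lets us use a threshold that does not grow with $n$. The norm $\nu_v$ is dual to a latent group lasso \citep{JOV}. It ensures that a node containing one true change contributes only a bounded number of estimated changes on average, however large $b$ is.

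\subsection{Statistical Performance}

Increasing $b$ makes the tree shallower, which gives fewer changepoints but more bias.

\begin{theorem}\label{thm:upper}
There are absolute constants $C,L_0$ with the following property. If $\rho\ge4$ and $L\ge L_0$, then for $q=n/\delta$ and a suitable $b$ the penalty (\ref{eq:pen}) satisfies
\[
M(\mu)\le Lm\qquad\text{and}\qquad R(\mu)\le C\,m\,(\log\rho)\,\rho^{C/L}\qquad\text{for all }\mu\in\mathcal S.
\]
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{app:upper}.

Thus Theorem \ref{thm:number} is sharp apart from the values of its constants. The choice $b=2$ and $q=1$ uses no knowledge of the signal, and gives a guarantee for every mean.

\begin{theorem}\label{thm:oracle}
For every $n\ge3$ and every $\mu\in\Rn$, the fit with penalty $f_{2,1}$ satisfies
\[
\E_\mu\|\hmu-\mu\|^2\le\min_{x\in\Rn}\left[\|x-\mu\|^2+C\sigma^2\{m(x)+1\}\log\frac{en}{m(x)+1}\right]
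\]
and $M(\mu)\le C\{m(\mu)+1\}\log[en/\{m(\mu)+1\}]$.
\end{theorem}
\noindent{\bf Proof:} See Appendix \ref{app:upper}.

A single convex penalty therefore attains the minimax rate of \citet{SHH} for every number of changes from three upwards, however they are spaced. It overestimates the number of changes by at most a logarithmic factor. By Theorem \ref{thm:number}, no convex penalty with this risk can guarantee a factor of smaller order.

\section{Discussion}\label{sec:disc}

The surplus changepoints that \citet{MFL} observed for trend-filtering reflect a limitation shared by all convex penalties. Within penalised least squares, a non-convex criterion such as the one CPOP minimises is needed if a single fit is to give both an accurate mean and the right number of changes.

Theorem \ref{thm:number} also holds for changes in mean, if $m(\cdot)$ counts jumps, $\Delta$ refers to their size, and $\rho=\min(\delta,\Delta^2\delta/\sigma^2)$. Only the signals in Lemma \ref{lem:signal} need altering. With $\sigma=1$, take $\mu_{\bf s}$ to equal $\Delta$ on the part of block $i$ up to $s_i$, and zero on the rest. The midpoint in that proof then differs from $\mu_{\bf s}$ by a Haar vector of norm $\Delta\sqrt{u/2}$, which is at least $2$ when $u\ge8\delta/\rho$. Use $\kappa=\Delta/(6U^{3/2})$ and $\|\mu_{\bf s}-\mu_{\bar{\bf s}}\|^2\le\Delta^2k\delta$. At most $24\sqrt{Rk}\,(U/\delta)^{3/2}$ of the $s_i$ are then further than $\delta/2$ from their centres, and this is at most $k/2$ unless $R\ge cn/U$. The rest of the proof goes through with $u=2^{j-1}$, as each jump gives at most two changes in slope.

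Our lower bounds concern the fit itself. They do not apply to methods that post-process a convex fit \citep[for example][]{Lin}, that build weights from a pilot estimate, or that replace the squared-error loss. Whether some other convex loss can escape the trade-off is open, as is the exact constant in the exponent $\Theta(1/L)$. The proofs also use the fact that averaging two displaced corners alters the signal only between them. This fails for smooth quadratic splines, and we do not know what convex penalties can achieve for those.

\begin{thebibliography}{99}\small
\bibitem[Alpert(1993)]{Alpert} Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24, 246--262.
\bibitem[Bellec and Tsybakov(2016)]{BT} Bellec, P. C. and Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.
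\bibitem[Brown and Low(1996)]{BL} Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.
\bibitem[Celentano and Montanari(2022)]{CM} Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50, 170--196.
\bibitem[Donoho(1997)]{Donoho} Donoho, D. L. (1997). CART and best-ortho-basis: a connection. \emph{Ann. Statist.} 25, 1870--1911.
\bibitem[Donoho and Johnstone(1994)]{DJ} Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika} 81, 425--455.
\bibitem[Duval and Peyr\'e(2017)]{DP} Duval, V. and Peyr\'e, G. (2017). Sparse regularization on thin grids I: the Lasso. \emph{Inverse Problems} 33, 055008.
\bibitem[Fan and Guan(2018)]{FG} Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{Ann. Statist.} 46, 3217--3245.
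\bibitem[Fearnhead et~al.(2019)]{FML} Fearnhead, P., Maidstone, R. and Letchford, A. (2019). Detecting changes in slope with an $L_0$ penalty. \emph{J. Comput. Graph. Statist.} 28, 265--275.
\bibitem[Guntuboyina et~al.(2020)]{GLCS} Guntuboyina, A., Lieu, D., Chatterjee, S. and Sen, B. (2020). Adaptive risk bounds in univariate total variation denoising and trend filtering. \emph{Ann. Statist.} 48, 205--229.
\bibitem[Jacob et~al.(2009)]{JOV} Jacob, L., Obozinski, G. and Vert, J.-P. (2009). Group lasso with overlap and graph lasso. \emph{Proc. 26th Int. Conf. Machine Learning}.
\bibitem[Kim et~al.(2009)]{Kim} Kim, S.-J., Koh, K., Boyd, S. and Gorinevsky, D. (2009). $\ell_1$ trend filtering. \emph{SIAM Review} 51, 339--360.
\bibitem[Lin et~al.(2017)]{Lin} Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R. J. (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. \emph{Adv. Neural Inf. Process. Syst.} 30.
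\bibitem[Maidstone et~al.(2017)]{MFL} Maidstone, R., Fearnhead, P. and Letchford, A. (2017). Detecting changes in slope with an $L_0$ penalty. arXiv:1701.01672.
\bibitem[Moreau(1965)]{Moreau} Moreau, J.-J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93, 273--299.
\bibitem[Obozinski and Bach(2012)]{OB} Obozinski, G. and Bach, F. (2012). Convex relaxation for combinatorial penalties. arXiv:1205.1240.
\bibitem[Oymak and Hassibi(2016)]{OH} Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.} 16, 965--1029.
\bibitem[Qian and Jia(2016)]{QJ} Qian, J. and Jia, J. (2016). On stepwise pattern recovery of the fused Lasso. \emph{Comput. Statist. Data Anal.} 94, 221--237.
\bibitem[Rojas and Wahlberg(2014)]{RW} Rojas, C. R. and Wahlberg, B. (2014). On change point detection using the fused lasso method. arXiv:1401.5408.
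\bibitem[Shen et~al.(2020)]{SHH} Shen, Y., Han, Q. and Han, F. (2020). On a phase transition in general order spline regression. arXiv:2004.10922.
\bibitem[Sowa et~al.(2005)]{Sowa} Sowa, Y. et al. (2005). Direct observation of steps in rotation of the bacterial flagellar motor. \emph{Nature} 437, 916--919.
\bibitem[Tan et~al.(2026)]{TYR} Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
\bibitem[Tibshirani(2014)]{Tib} Tibshirani, R. J. (2014). Adaptive piecewise polynomial estimation via trend filtering. \emph{Ann. Statist.} 42, 285--323.
\bibitem[Zhang et~al.(2017)]{ZWJ} Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11, 752--799.
\bibitem[Zhao et~al.(2009)]{ZRY} Zhao, P., Rocha, G. and Yu, B. (2009). The composite absolute penalties family for grouped and hierarchical variable selection. \emph{Ann. Statist.} 37, 3468--3497.
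\bibitem[Zheng et~al.(2019)]{ZEF} Zheng, C., Eckley, I. A. and Fearnhead, P. (2019). Consistency of a range of penalised cost approaches for detecting multiple changepoints. arXiv:1911.01716.
\end{thebibliography}

\appendix

\section{Preliminary Results}

By rescaling we take $\sigma=1$ in all proofs. We write $\|x\|_I$ for the norm of $x$ restricted to an interval $I$. If $x$ is affine on $I$ then
\begin{equation}\label{eq:sup}
\max_{t\in I}|x_t|\le2\|x\|_I/\sqrt{|I|},
\end{equation}
because the largest leverage in a straight-line regression on $N$ equally spaced points is $(4N-2)/\{N(N+1)\}$.

We use the following facts from \citet{Moreau}. The map $y\mapsto\hmu(y)$ is 1-Lipschitz, and the minimum value in (\ref{eq:fit}) is a convex differentiable function of $y$ with gradient $y-\hmu(y)$. Let $Q(\mu)$ be the expectation of this minimum value when $y=\mu+Z$. Then $Q$ is finite, convex and differentiable, and
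\begin{equation}\label{eq:grad}
\nabla Q(\mu)=\mu-\E_\mu\hmu,\qquad\|\nabla Q(\mu)\|^2\le R(\mu).
\end{equation}

The first lemma shows that the fit must make errors in any direction in which $Q$ grows slowly. Its change-of-measure step is the one used in constrained risk inequalities \citep{BL}.

\begin{lemma}\label{lem:direction}
Let $h$ be a unit vector and $a\ge2$. If $Q(\mu+ah)\le Q(\mu)+a/4$ then
\[
\Pb_\mu\{|\ip{\hmu-\mu}{h}|>1/10\}\ge1/200.
\]
\end{lemma}

\begin{proof}
Put $\eta(y)=\ip{\hmu(y)-\mu}{h}$ and $\varphi(z)=Q(\mu+zh)$. By (\ref{eq:grad}), $\varphi'(z)=z-\E_{\mu+zh}\eta$. Convexity gives $\varphi(1)\ge\varphi(0)+\varphi'(0)$, and hence
\[
1-\E_{\mu+h}\eta=\varphi'(1)\le\frac{\varphi(a)-\varphi(1)}{a-1}\le\frac{a/4-\varphi'(0)}{a-1}\le\frac12+|\E_\mu\eta|.
\]
The likelihood ratio of $\Pb_{\mu+h}$ to $\Pb_\mu$ has second moment $e$. So $\E_{\mu+h}\eta\le(e\,\E_\mu\eta^2)^{1/2}$, and
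\[
(\E_\mu\eta^2)^{1/2}\ge\frac1{2(1+\sqrt e)}>0.18.
\]
Let $X=(|\eta|-0.1)_+$ and $p=\Pb_\mu(X>0)$. Then $\E_\mu X^2\ge0.08^2$. As a function of $y$, $X$ is 1-Lipschitz and has zero gradient almost everywhere on $\{X=0\}$. The Gaussian Poincar\'e inequality therefore gives $\operatorname{Var}X\le p$. Also $(\E_\mu X)^2\le p\,\E_\mu X^2$. Thus $p\ge(1-p)\,0.08^2$, which implies $p\ge1/200$.
\end{proof}

Next we find one signal at which Lemma \ref{lem:direction} applies to many corners and many scales. For integers $s$ and $u\ge1$ define
\[
\Lambda_{s,u}(t)=(u-|t-s|)_+,\qquad h_{s,u}=-\Lambda_{s,u}/\|\Lambda_{s,u}\|.
\]
When the support lies within $\{1,\ldots,n\}$ we have $\|\Lambda_{s,u}\|^2=u(2u^2+1)/3\ge2u^3/3$.

\begin{lemma}\label{lem:signal}
Let $0<U\le\delta/2$. For every convex penalty there is a $\mu\in\mathcal S$ such that either $R(\mu)\ge n/(12800U)$, or there is a set $\mathcal P$ of at least $k/2$ changepoints of $\mu$, at least $2\delta$ apart, with
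\begin{equation}\label{eq:bad}
\Pb_\mu\{|\ip{\hmu-\mu}{h_{s,u}}|>1/10\}\ge1/200
\end{equation}
for all $s\in\mathcal P$ and all integers $u\in[2\delta/\rho,\,U]$.
\end{lemma}

\begin{proof}
For $i=1,\ldots,k$, let block $i$ be $[l_i,l_{i+1}]$, where $l_i=4\delta(i-1)$, and let $\bar s_i=l_i+2\delta$ be its centre. For $s$ in block $i$ define the tent
\[
G_{i,s}(t)=\frac{\{\min(s,t)-l_i\}\{l_{i+1}-\max(s,t)\}}{4\delta}
\]
for $t$ in the block, and zero otherwise. Consider the signals $\mu_{\bf s}=2\Delta\sum_iG_{i,s_i}$, for integer vectors ${\bf s}$ with $|s_i-\bar s_i|\le\delta$ for all $i$. The slope changes by $-2\Delta$ at each $s_i$, and by an amount in $[\Delta,3\Delta]$ at each of $l_2,\ldots,l_k$. So $\mu_{\bf s}\in\mathcal S$.

For fixed $t$ in the block, $G_{i,s}(t)$ is a 1-Lipschitz function of $s$, equal to an affine function minus $(s-t)_+$. Therefore, provided $s\pm u$ lie in block $i$,
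\begin{equation}\label{eq:tent}
\|\mu_{\bf s}-\mu_{\bar{\bf s}}\|\le4\Delta\sqrt\delta\,\|{\bf s}-\bar{\bf s}\|,\qquad G_{i,s+u}+G_{i,s-u}-2G_{i,s}=-\Lambda_{s,u}.
\end{equation}

Let $\kappa=\Delta/(5\sqrt U)$. Choose ${\bf s}$ to maximise $Q(\mu_{\bf s})-\kappa\|{\bf s}-\bar{\bf s}\|^2$, and put $\mu=\mu_{\bf s}$ and $R=R(\mu)$. Comparing with $\bar{\bf s}$, and using convexity, (\ref{eq:grad}) and (\ref{eq:tent}),
\[
\kappa\|{\bf s}-\bar{\bf s}\|^2\le Q(\mu)-Q(\mu_{\bar{\bf s}})\le\ip{\nabla Q(\mu)}{\mu-\mu_{\bar{\bf s}}}\le4\Delta\sqrt{R\delta}\,\|{\bf s}-\bar{\bf s}\|.
\]
Hence $\|{\bf s}-\bar{\bf s}\|^2\le400R\delta U$, and at most $1600RU/\delta$ indices have $|s_i-\bar s_i|>\delta/2$. If $R<n/(12800U)$ this is less than $k/2$. In that case let $\mathcal P$ consist of the remaining $s_i$.

Fix $s_i\in\mathcal P$ and an integer $u\in[2\delta/\rho,U]$. Let $\mu^\pm$ be the signals obtained by replacing $s_i$ with $s_i\pm u$. Both were candidates in the maximisation, so
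\[
Q(\mu^+)+Q(\mu^-)\le2Q(\mu)+2\kappa u^2.
\]
By (\ref{eq:tent}) their midpoint is $\mu+ah_{s_i,u}$, where $a=\Delta\|\Lambda_{s_i,u}\|\ge\Delta(2u^3/3)^{1/2}$. Since $u\ge2\delta/\rho\ge2\Delta^{-2/3}$ we have $a\ge2$. Since $u\le U$ we have $\kappa u^2\le\Delta u^{3/2}/5\le a/4$. Convexity of $Q$ now gives $Q(\mu+ah_{s_i,u})\le Q(\mu)+a/4$, and Lemma \ref{lem:direction} gives (\ref{eq:bad}).
\end{proof}

The last lemma limits the number of scales at which a vector with few changepoints can be large. Define $\Psi(p,z)=p\log(1+\sqrt{z/p})$. This is the perspective of an increasing concave function that vanishes at zero. It is therefore concave, superadditive, and non-decreasing in each argument.

\begin{lemma}\label{lem:scales}
Let $A$ be an interval containing $s$. For $j$ in a finite set of non-negative integers, let $h_j$ be a unit vector supported in $A\cap\{t:|t-s|<2^j\}$, with entries bounded in absolute value by $2^{1-j/2}$. Then the Gram matrix of the $h_j$ has operator norm at most $C$. If $x$ has $p$ changepoints in $A$, and $N$ is the number of $j$ with $|\ip{x}{h_j}|>1/10$, then
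\[
N\le C\|x\|_A^2\qquad\text{and}\qquad N\le C\,\Psi(p+2,\|x\|_A^2).
\]
\end{lemma}

\begin{proof}
We have $\|h_j\|_1\le2^{(j+1)/2}$, so $|\ip{h_j}{h_{j'}}|\le C2^{-|j-j'|/2}$. The Gram matrix thus has bounded absolute row sums, and so has bounded norm. It follows that $\sum_j\ip{x}{h_j}^2\le C\|x\|_A^2$, which gives the first bound.

For the second, cut $A$ just after $s$ and just after each changepoint. This gives at most $p+2$ intervals. Each such interval $I$ lies on one side of $s$, and $x$ is affine on it. Let $d=1+\max_{t\in I}|t-s|$, so that $|I|\le d$. We claim that
\begin{equation}\label{eq:piece}
\Big|\sum_{t\in I}x_th_j(t)\Big|\le C\|x\|_I\,2^{-|j-\log_2d|/2}.
\end{equation}
If $2^j\ge d/2$, this follows from the Cauchy--Schwarz inequality and the bound on the entries of $h_j$. If $2^j<d/2$ and $I$ meets the support of $h_j$, then $|I|\ge d/2$, and it follows from (\ref{eq:sup}) and the bound on $\|h_j\|_1$. Otherwise the sum is zero.

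For $a\ge0$ and real $z$ we have $\sum_{j\in\mathbb Z}\min(1,a2^{-|j-z|/2})\le C\log(1+a)$. As $\min(1,\cdot)$ is subadditive, (\ref{eq:piece}) gives
\[
N\le\sum_j\min\{1,10|\ip{x}{h_j}|\}\le C\sum_I\log(1+\|x\|_I)=C\sum_I\Psi(1,\|x\|_I^2).
\]
The result follows because $\Psi$ is superadditive and non-decreasing.
\end{proof}

We will use the two bounds together, through the implication
\begin{equation}\label{eq:invert}
H\le z\ \text{ and }\ H\le\Psi(p,z)\quad\Longrightarrow\quad z\ge H\exp(H/p-1),
\end{equation}
for $H,p>0$. To see this put $w=H/p$. If $w\le1$ the first inequality suffices. If $w>1$ the second gives $z\ge p(e^w-1)^2\ge pw^2e^w\ge He^w$.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:L0}}\label{app:L0}

Let $\Delta=128\sqrt{\log n}$, so that $\Delta^2=256\beta$. Let $\tau^*$ be the set of changepoints of $\mu$, and let $\Pi_\tau$ project onto the vectors whose changepoints lie in $\tau$. Given $\tau$, put $a=|\tau\setminus\tau^*|$, $d=|\tau^*\setminus\tau|$ and $X_\tau=\|(\Pi_{\tau\cup\tau^*}-\Pi_{\tau^*})Z\|^2$. Then $X_\tau$ is $\chi^2_a$, and depends on $\tau$ only through $\tau\setminus\tau^*$.

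Consider the event that $X_\tau<\beta a/2$ whenever $a\ge1$, and $|(D\Pi_{\tau^*}Z)_t|\le\Delta/2$ for all $t$. We have $\Pb(\chi^2_a\ge\beta a/2)\le(\sqrt2\,n^{-8})^a$, and $(D\Pi_{\tau^*}Z)_t$ has variance at most 6. By a union bound the event has probability at least $1-3n^{-7}$. On it, since $D$ has norm at most 4,
\begin{align*}
\|y-\Pi_\tau y\|^2-\|y-\Pi_{\tau^*}y\|^2&=\|\Pi_{\tau\cup\tau^*}y-\Pi_\tau y\|^2-X_\tau\\
&\ge\tfrac12\|\Pi_{\tau^*}y-\Pi_\tau y\|^2-2X_\tau\ \ge\ d\Delta^2/128-2X_\tau.
\end{align*}
Adding the difference in penalties, $\beta(a-d)$, gives at least $\beta(a+d)-2X_\tau$. This is positive for $\tau\ne\tau^*$. So on this event the fit is $\Pi_{\tau^*}y$, which has changepoints $\tau^*$, and the event contributes at most $m+2$ to the risk. Comparing the criterion with its value at $\mu$ shows that the loss never exceeds $4\|Z\|^2+2\beta m$. By the Cauchy--Schwarz inequality the complementary event contributes at most $C$. \qed

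\subsection{Proof of Theorem \ref{thm:number}}\label{app:number}

By Markov's inequality, $M(\mu)\le Lm$ implies the other condition with $1000L$ in place of $L$. So it is enough to treat that condition.

Apply Lemma \ref{lem:signal} with $U=\delta/\sqrt\rho$. In its first case $R(\mu)\ge cm\sqrt\rho\ge cm(\log\rho)\rho^{1/4}$, which is enough. In its second case, let $\mathcal J$ be the set of integers $j$ with $2\delta/\rho\le2^j\le U$. For $\rho\ge\rho_0$ we have $|\mathcal J|\ge c\log\rho$. Write $\epsilon=\hmu-\mu$, and let $N$ count the pairs $(s,j)\in\mathcal P\times\mathcal J$ with $|\ip{\epsilon}{h_{s,2^j}}|>1/10$. Let $E$ be the event $m(\hmu)\le Lm$. As $N\le|\mathcal P||\mathcal J|$, (\ref{eq:bad}) gives
\[
\E_\mu(N\mathbf 1_E)\ge|\mathcal P||\mathcal J|\left(\tfrac1{200}-\tfrac1{1000}\right)\ge cm\log\rho.
\]

The windows $A_s=\{t:|t-s|<\delta\}$, for $s\in\mathcal P$, are disjoint, and each contains just one changepoint of $\mu$. Apply Lemma \ref{lem:scales} to $\epsilon$ in each window and add the results. On $E$ this gives
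\[
N\le C\|\epsilon\|^2\qquad\text{and}\qquad N\le C\,\Psi\big(m(\hmu)+3|\mathcal P|,\|\epsilon\|^2\big)\le C\,\Psi(4Lm,\|\epsilon\|^2).
\]
Taking expectations, and using Jensen's inequality, shows that both $R(\mu)$ and $\Psi(4Lm,R(\mu))$ are at least $cm\log\rho$. The theorem follows from (\ref{eq:invert}). \qed

\subsection{Proof of Theorem \ref{thm:location}}\label{app:location}

Apply Lemma \ref{lem:signal} with $U=u=\lceil\delta/r\rceil$. Since $\delta\ge\rho\ge2r\ge8$, we have $2\delta/\rho\le u\le2\delta/r\le\delta/2$. The first case of the lemma gives (i), so consider the second.

Put $d=\delta/r^2$, and define $\epsilon$ and $A_s$ as in the previous proof. For $s\in\mathcal P$, let $E_s$ be the event that $\hmu$ has a changepoint $t$ with $d<|t-s|<\delta/2$. Any such $t$ is further than $d$ from every changepoint of $\mu$.

Suppose $E_s$ does not occur. Then $\epsilon$ is affine on each of the two intervals that make up $\{t:d<|t-s|\le\delta/2\}$, and each has at least $\delta/4$ points. By (\ref{eq:sup}) they contribute at most $C\|\epsilon\|_{A_s}\sqrt{u/\delta}$ to $|\ip{\epsilon}{h_{s,u}}|$. If $d<1$, the remaining point $s$ can be added to one of these intervals and $\epsilon$ is still affine there. If $d\ge1$, at most $3d$ points remain, and they contribute at most $C\|\epsilon\|_{A_s}\sqrt{d/u}$. In both cases
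\[
|\ip{\epsilon}{h_{s,u}}|\le C\|\epsilon\|_{A_s}/\sqrt r.
\]
So (\ref{eq:bad}) and Markov's inequality give $1/200\le\Pb_\mu(E_s)+C\,\E_\mu\|\epsilon\|_{A_s}^2/r$. Summing over $\mathcal P$,
\[
\frac k{400}\le\sum_{s\in\mathcal P}\Pb_\mu(E_s)+\frac{C\,R(\mu)}r.
\]
One of the two terms on the right is at least $k/800$. If it is the second we have (i). If it is the first we have (ii), because the events concern disjoint windows and $|\mathcal P|\le k$. \qed

\subsection{Proof of Theorem \ref{thm:path}}\label{app:path}

We choose the corner that $f$ penalises most. For $1\le s\le n$ let
\[
G_s(t)=\{\min(s,t)-1\}\{n-\max(s,t)\}/(n-1),
\]
so that $G_1=G_n=0$, and let $\mathcal G=\{\pm\Delta G_s:1\le s\le n\}$. Define $f_*(x)=\min_{\|w\|\le\sqrt n}f(x+w)$. This function is convex and $\mathcal G$ is symmetric, so the maximum of $f_*$ over $\mathcal G$ is attained at a non-zero element, $\mu$. This has one change in slope, of absolute size $\Delta$. After changing sign and reversing time if necessary, $\mu=\Delta G_s$ with $2\le s\le(n+1)/2$.

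Suppose $\|Z\|\le2\sqrt n$, which fails with probability at most $e^{-n/2}$. Let $x$ be on the path and put $\epsilon=x-\mu$. If $\|\epsilon\|^2>n$ the claimed bound holds, so assume otherwise. For each $\mu'\in\mathcal G$ there is a $w$ with $\|w\|\le\sqrt n$ and
\[
f(\mu'+w)=f_*(\mu')\le f_*(\mu)\le f(x).
\]
Thus $x$ is the projection of $y$ onto a convex set that contains $\mu'+w$, and $\ip{y-x}{\mu'+w-x}\le0$. As $y-x=Z-\epsilon$,
\begin{equation}\label{eq:proj}
\ip{Z-\epsilon}{\mu'-\mu}\le\ip{Z-\epsilon}{\epsilon-w}\le6n.
\end{equation}

For $u=2^j\le(n-1)/2$, let $\Gamma_j(t)=(s+u-t)_+\mathbf 1\{t\ge s\}$ and $h_j=-\Gamma_j/\|\Gamma_j\|$. There are $J\ge c\log n$ such $j$. We have $\|\Gamma_j\|^2\ge u^3/3$, so the $h_j$ satisfy the conditions of Lemma \ref{lem:scales}. Since $G_s(t)$ is an affine function of $s$ minus $(s-t)_+$,
\[
(G_{s+u}-G_s)+u(G_{s-1}-G_s)=-\Gamma_j.
\]
Using (\ref{eq:proj}) with $\mu'=\Delta G_{s+u}$ and with $\mu'=\Delta G_{s-1}$ gives
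\[
\ip{Z-\epsilon}{h_j}\le\frac{6n(1+u)\sqrt3}{\Delta u^{3/2}}\le1.
\]
So $\ip{\epsilon}{h_j}\ge1$ whenever $\ip{Z}{h_j}\ge2$. The number of such $j$ is at least
\[
F(Z)=\sum_j\min\{1,(\ip{Z}{h_j}-2)_+\},
\]
which does not depend on $x$. The mean of $F(Z)$ is a positive constant times $J$. By the bound on the Gram matrix, $F$ has Lipschitz constant at most $C\sqrt J$. Gaussian concentration then gives $F(Z)\ge cJ$ with probability at least $1-e^{-cJ}$.

On this event, Lemma \ref{lem:scales} with $A=\{1,\ldots,n\}$ shows that both $\|\epsilon\|^2$ and $\Psi(m(x)+3,\|\epsilon\|^2)$ are at least $c\log n$. The theorem follows from (\ref{eq:invert}). \qed

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:oracle}}\label{app:upper}

We start with the geometry of a single node.

\begin{lemma}\label{lem:node}
There is an absolute constant $c_1>0$ such that, for every node $v$:
\begin{itemize}
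\item[(a)] $\nu_v(g)^2\le\|g_v\|^2\le b\,\nu_v(g)^2$ for all $g$;
\item[(b)] if $x\in V_{v,i}$ and $|i-j|\ge3$ then $\|\Pi_{v,j}x\|\le(1-c_1b^{-3})\|x\|$.
\end{itemize}
\end{lemma}

\begin{proof}
The first inequality in (a) is clear. For the second, restrict $g_v$ to the $i$th child, $I$, and subtract the least squares line on $v$. The result lies in $V_{v,i}$, has norm at most $\|g_v\|_I$, and has inner product $\|g_v\|_I^2$ with $g_v$. Hence $\|g_v\|_I\le\nu_v(g)$. Now square and sum over the children.

For (b), suppose by symmetry that $j\ge i+3$, and let $x'=\Pi_{v,j}x$. Within $v$, $x$ equals a line $p$ after child $i$, and $x'$ equals a line $p'$ before child $j$. Children $i+1$ and $i+2$ form an interval $I$, with $|I|\ge\max(2,|v|/b)$, on which $p-p'=x-x'$. By (\ref{eq:sup}), $p-p'$ is at most $2\|x-x'\||I|^{-1/2}$ in absolute value on $I$, so its slope is at most $8\|x-x'\||I|^{-3/2}$ in absolute value. Therefore $\|p-p'\|_v\le Cb^{3/2}\|x-x'\|$.

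Now $x-p$ vanishes after child $i$, and equals $(x-x')+(p'-p)$ on the rest of $v$. As $x$ is orthogonal to lines,
\[
\|x\|\le\|x-p\|_v\le Cb^{3/2}\|x-x'\|.
\]
Part (b) follows from $\|x'\|^2=\|x\|^2-\|x-x'\|^2$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $T_0$ be a hereditary set, and use the penalty $f_{b,q}$.
\begin{itemize}
\item[(a)] If $x_v=0$ for all $v\notin T_0$, then $R(\mu)\le\|x-\mu\|^2+C(q+b^8|T_0|)$.
\item[(b)] Suppose $\|\mu_v\|\le\lambda$ for all $v\notin T_0$. Suppose also that either $b=2$, or $\mu_v\in\bigcup_iV_{v,i}$ for all $v\in T_0$. Then $M(\mu)\le C(q+|T_0|)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Controlling the noise.} Let $\xi_v=\|Z_v\|^2$. Among the hereditary sets $T\supseteq T_0$, let $T_1$ maximise $\sum_{v\in T\setminus T_0}(\xi_v-\lambda^2)$, with ties broken by a fixed rule. The set $T_1\setminus T_0$ is a disjoint union of subtrees. The top node of each is a root or a child of a node of $T_0$, so there are at most $q+b|T_0|$ possible top nodes. By maximality, each of these subtrees has $\sum\xi_v\ge\lambda^2a$, where $a$ is its size.

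There are at most $(eb)^a$ subtrees of size $a$ with a given top node. For a fixed one, $X=\sum\xi_v$ is chi-squared with at most $2ba$ degrees of freedom, so
\[
\E(X\mathbf 1\{X\ge\lambda^2a\})\le8e^{-\lambda^2a/8}\,\E e^{X/4}\le8\,(2^be^{-\lambda^2/8})^a.
\]
If $C_0$ is large enough, multiplying by $(eb)^a$ and summing over $a\ge1$ gives at most $1/b$. Hence
\begin{equation}\label{eq:noise}
\lambda^2\,\E|T_1\setminus T_0|\le\E\sum_{v\in T_1\setminus T_0}\xi_v\le q+|T_0|.
\end{equation}

For any hereditary $T$, comparing $T_1$ with $T\cup T_1$ shows that $\sum_{v\in T\setminus T_1}\xi_v\le\lambda^2|T\setminus T_1|$. Since $T\cap T_1$ is also hereditary, we obtain the following replacement property. If $g\in K$, and we replace $g_v$ for every $v\notin T_1$ by an element of $W_v$ of norm at most $\lambda+\|Z_v\|$, then the result is still in $K$.

\emph{Part (a).} Let $g$ maximise $\ip{g}{x}$ over $K$. We may take $g_v=0$ for $v\notin T_0$. By Lemma \ref{lem:node}(a) and the constraint for $T_0$, we have $\|g\|^2\le4b\lambda^2|T_0|$. Put $g^*=g+\sum_{v\notin T_1}Z_v$. By the replacement property $g^*\in K$. Also $\ip{g^*}{x}=\ip{g}{x}$, so $g^*$ is a subgradient of the penalty at $x$.

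We now use a standard argument \citep[see][]{OH,BT}. As $y-\hmu$ is a subgradient at $\hmu$, monotonicity gives $\ip{\hmu-\mu}{\hmu-x}\le\ip{Z-g^*}{\hmu-x}$. Therefore
\[
\|\hmu-\mu\|^2-\|x-\mu\|^2\le2\ip{Z-g^*}{\hmu-x}-\|\hmu-x\|^2\le\|Z-g^*\|^2.
\]
The right-hand side is at most $2\|g\|^2+2\|Z_0\|^2+2\sum_{v\in T_1}\xi_v$. By (\ref{eq:noise}) its mean is at most $C(q+b^8|T_0|)$.

\emph{Part (b).} The penalty is the support function of $K$, so $\hmu=y-\hat g$, where $\hat g$ is the projection of $y$ onto $K$. Replacing $\hat g_v$ by $y_v$ for every $v\notin T_1$ keeps $\hat g$ in $K$, and does not move it further from $y$. The projection is unique, so $\hmu_v=0$ for all $v\notin T_1$.

A vector that is affine on each of $p+1$ consecutive intervals covering $\{1,\ldots,n\}$ has at most $2p$ changepoints. So $m(\hmu_0)\le2q$ and $m(\hmu_v)\le2(b+1)$. By (\ref{eq:noise}), the nodes of $T_1\setminus T_0$ contribute at most $C(q+|T_0|)$ changepoints in expectation. It remains to show that $\E\,m(\hmu_v)\le C$ for $v\in T_0$. This is immediate if $b=2$, so suppose $\mu_v\in V_{v,i}$.

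With the other components of $\hat g$ held fixed, the constraints on $\hat g_v$ define the set $B=\{g\in W_v:\nu_v(g)\le\lambda_v\}$, for some $\lambda_v\ge\lambda$. So $\hat g_v$ is the projection of $y_v$ onto $B$. Let $g'$ be $\mu_v$, scaled down if necessary to have norm $\lambda_v$. Then $g'$ is the projection of $\mu_v$ onto the larger set $\{g\in W_v:\|\Pi_{v,i}g\|\le\lambda_v\}$. It lies in $B$, so it is also the projection of $\mu_v$ onto $B$. Projections are 1-Lipschitz, so $\|\hat g_v-g'\|\le\|Z_v\|$. By Lemma \ref{lem:node}(b), for $|j-i|\ge3$,
\[
\|\Pi_{v,j}\hat g_v\|\le(1-c_1b^{-3})\lambda_v+\|Z_v\|.
\]
This is strictly less than $\lambda_v$ if $\|Z_v\|<c_1C_0\sqrt b$. For $C_0$ large enough, that condition fails with probability at most $2^b\exp(-c_1^2C_0^2b/4)\le1/b$.

When it holds, only the constraints with $|j-i|\le2$ can be active. Zero is an interior point of $B$ in $W_v$, so the Karush--Kuhn--Tucker conditions apply, and show that $\hmu_v=y_v-\hat g_v$ lies in $\sum_{|j-i|\le2}V_{v,j}$. Such a vector is affine on each of at most seven intervals that partition $v$, and so has at most 16 changepoints. Thus $\E\,m(\hmu_v)\le16+2(b+1)/b$.
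\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $2\le b\le\rho$ and $\mu\in\mathcal S$. There are $q=4k\le4m$ roots, each of length $\delta$. So no node has more than one changepoint of $\mu$ in its interior, and $\mu_v\in\bigcup_iV_{v,i}$ for all $v$.

Let $T_0$ be the set of nodes that have a changepoint in their interior and length at least $\delta/\rho$. This set is hereditary. A node at depth $d$ has length between 3 and $\lceil\delta/b^d\rceil$, so its length is at most $2\delta/b^d$. Hence
\[
|T_0|\le m\{1+\log_b(2\rho)\}\le3m\log\rho/\log b.
\]

A node with no interior changepoint has $\mu_v=0$. Any other node $v\notin T_0$ has $3\le|v|<\delta/\rho=\max(1,\Delta^{-2/3})$, so $\Delta^2|v|^3<1$. The sum of $\|\mu_w\|^2$ over $v$ and its descendants is the residual sum of squares from fitting a line to $\mu$ on $v$. This is at most $9\Delta^2|v|^3\le9$. It follows that $\|\mu_v\|\le3\le\lambda$ for all $v\notin T_0$, and that $\sum_{v\notin T_0}\|\mu_v\|^2\le9m$.

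Apply Lemma \ref{lem:tree} with $x=\mu_0+\sum_{v\in T_0}\mu_v$. For an absolute constant $C_1$,
\[
M(\mu)\le C_1m\log\rho/\log b,\qquad R(\mu)\le C_1b^8m\log\rho.
\]
Take $L_0=2C_1$ and $b=\lceil\rho^{C_1/L}\rceil$. Then $2\le b\le2\rho^{C_1/L}\le\rho$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Given $x$, let $T_0$ be the set of nodes with a changepoint of $x$ in their interior. It is hereditary, and $x_v=0$ for $v\notin T_0$. It has at most $\min\{2^d,m(x)\}$ nodes at depth $d$, and all depths are less than $\log_2n$. So
\[
1+|T_0|\le C\{m(x)+1\}\log\frac{en}{m(x)+1}.
\]
Lemma \ref{lem:tree}(a) gives the bound on the risk. Taking $x=\mu$ and using Lemma \ref{lem:tree}(b) gives the bound on $M(\mu)$.
\end{proof}

\end{document}
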